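\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\newenvironment{prf}{\noindent{\bf Proof:}\ }{\hspace*{\fill}$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Sybil-Proof and Collapse-Proof Clock Mechanism for Time Critical and Cost Critical Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A planner with budget $B$ and deadline $D$ wants a crowd, grown by referrals, to execute an atomic task. Nath et al.\ showed that rewards based on positions in the winning chain cannot be at once sybil-proof, collapse-proof, and positive for every member. If the planner records starting dates, all three properties hold exactly when each recruiter is paid for the time between her own start and her successor's. We prove that this rule, although it pays for delay, is fast and cheap. In our model, identical agents choose recruiting and search efforts at arbitrary convex costs, never run out of people to recruit, and may postpone their recruits. Suppose that a dictator, starting from the same $s\ge2$ seeds, can execute a rare task with probability $1/2$, in expected time $T_0$ and at expected cost $K_0$. Then every symmetric pure equilibrium misses the deadline with probability $O(T_0/D+K_0/B)$. Symmetric mixed equilibria, which always exist, obey the same bound with an additional term $O(D/\sqrt s)$. The constants are absolute, and the rule uses no knowledge of the costs or of the rarity of the solution. We also prove that no sybil-proof mechanism based on positions has such a guarantee.
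\end{abstract}

\section{Introduction}

In the DARPA Red Balloon Challenge, the winning team paid those who found a balloon and also the chains of people who had recruited them \cite{Pickard}. Schemes of this kind suit an \emph{atomic task}, which ends as soon as one person executes it. They also invite two manipulations. In a \emph{sybil attack}, one person poses as several consecutive members of a chain. In a \emph{collapse attack}, several consecutive members pose as one person.

Nath, Dayama, Garg, Narahari and Zou \cite{Nath} introduced the second attack. They proved that a mechanism whose rewards depend on positions in the chain cannot resist both attacks and still pay every member. They then relaxed sybil-proofness and considered two objectives.

\noindent{\bf Cost.} The planner wants to spend as little as possible. In \cite{Nath} this means minimizing the payment to a chain of given length, subject to fairness constraints.

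\noindent{\bf Time.} The planner wants the task executed as soon as possible. In \cite{Nath} this is represented by maximizing the reward of the winner.

Both formulations are proxies, since they do not say how hard the agents work or when the task is executed. In this paper we take up the question behind them: \emph{can a mechanism that resists both attacks make a selfish crowd nearly as fast and as cheap as an obedient one?} We let the agents choose their efforts, and compare the equilibria with a dictator who controls every agent and pays only the cost of effort.

\section{Prior Work}

The related work can be grouped by what it asks of a mechanism.

\noindent{\bf Resistance to Manipulation:} Zhang, Zhang and Zhao \cite{ZZZ} sharpened the impossibility result of \cite{Nath}. They showed that a position-based mechanism resisting both attacks can pay only the first and the last member of the chain. Zhang and Tang \cite{ZT} gave further mechanisms with approximate guarantees. Babaioff, Dobzinski, Oren and Zohar \cite{Bab} obtained propagation without sybils on regular trees, using competition among the seeds. Their \emph{almost uniform} scheme pays a fixed amount per link and gives the unused amount to the winner. Our payment rule is that scheme with links replaced by units of time.

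\noindent{\bf Cost of Reaching an Answer:} Kleinberg and Raghavan \cite{KR} determined the reward needed to reach a rare answer in a branching process when each agent keeps part of the offer she receives and passes on the rest. Our payments telescope in the same way, but a clock sets the offers. Cebrian et al.\ \cite{Ceb} studied split contracts, which are cheap but not sybil-proof. Chen, Wang, Yu and Zhang \cite{Chen} achieved sybil-proofness in equilibrium at an expected cost quadratic in the search depth. In these models the network is given and spreading the query is free. In ours, the growth of the network is the result of costly effort.

\noindent{\bf Speed and Effort:} Mannor and Xu \cite{MX} study how a central controller can maximize the growth rate of a branching process. Ely et al.\ \cite{Ely} design dynamic contests for a fixed set of contestants. We know of no earlier comparison between the equilibrium completion time of a referral mechanism and the centralized optimum.

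\section{Contributions and Outline}

Our approach differs from the work above in two respects.

\noindent{\bf (1) Dates in Place of Positions:} The planner cannot verify how many people a chain contains, but she can record when each identity starts. Splitting or merging identities does not change the time that they cover together.

\noindent{\bf (2) Comparison with the First Best:} We measure time and cost in equilibrium, against a benchmark that faces no incentive constraints.

The results, in the model of Section~\ref{sec:model}, are as follows.
\begin{enumerate}
\item We characterize the date-based mechanisms that resist both attacks (Theorem~\ref{thm:char}). One of them, \texttt{CLOCK}, has all five desirable properties listed in \cite{Nath}. This step is elementary.
\item Our main result (Theorem~\ref{thm:main}) is that \texttt{CLOCK} needs only a constant multiple of the dictator's time and a constant multiple of her cost, for any fixed probability of failure. This holds for all convex effort costs. It covers every pure equilibrium with two or more seeds, and every mixed equilibrium when the number of seeds is a large enough multiple of $D^2$.
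\item Position-based mechanisms cannot match this (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sep}). In an example where one person in $n$ knows the answer, \texttt{CLOCK} needs time $O(\log n)$ and budget $O(n)$. Even with time $\log^2 n$, a sybil-proof position-based mechanism needs budget $\Omega(n\log n/\log\log n)$. If it is also collapse-proof, no budget suffices.
\end{enumerate}

\section{The Model}\label{sec:model}

The planner has a budget $B>0$, an integer deadline $D$, and $s\ge2$ initial agents, called \emph{seeds}. Round $t$ is the time interval $(t-1,t]$. Every agent has an integer \emph{starting date} $\tau$, which is $0$ for the seeds, and she cannot act before it.

In each round $t>\tau$ that begins with the task still open, an agent chooses a \emph{recruiting effort} $x_t\in[0,\bar x]$ and a \emph{search effort} $z_t\in[0,\bar z]$. She pays $c(x_t)+b(z_t)$. The functions $c$ and $b$ are continuous, convex and nondecreasing, with $c(0)=b(0)=0$. We assume $0<\bar x\le1$, so that a round is too short to recruit more than one person on average. The case $\bar z=0$ is allowed.

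\begin{itemize}
\item \emph{Recruiting.} The agent divides her effort as $x_t=\sum_{r=t}^D x_{t,r}$. She obtains a Poisson number of new agents with starting date $r$, with mean $x_{t,r}$. Thus she may postpone her recruits as long as she likes.
\item \emph{Searching.} During round $t$ she finds a solution at Poisson rate $z_t$. In her first round the rate is higher by $p\ge0$, which represents the chance that she already knows the answer. We assume that the task is \emph{rare}, meaning $ps\le1/8$.
\end{itemize}

All these random events are independent given the efforts. The process stops at the time $T$ of the first solution, or at $D$. The agent who finds the solution is the \emph{winner}, and the path from her seed to her is the \emph{winning chain}. The planner sees the \emph{record} $\sigma=(\tau_1,\dots,\tau_h;T)$, where $0=\tau_1<\dots<\tau_h<T$ are the starting dates of the identities on this chain. A \emph{mechanism} pays $R_k(\sigma)\ge0$ to the $k$th identity and nothing to anyone else. It is \emph{position-based} if $R_k(\sigma)=R(k,h)$, as in \cite{Nath}.

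\subsection{Desirable Properties}

For $k\le l$, let $\sigma^{k,l}$ be the record obtained from $\sigma$ by deleting $\tau_{k+1},\dots,\tau_l$. A sybil attack by the $k$th member turns $\sigma^{k,l}$ into $\sigma$, and a collapse attack does the reverse. The following are the properties of \cite{Nath}, written for records.

\begin{definition}[DSP and CP]
A mechanism is \emph{downstream sybil-proof (DSP)} if $R_k(\sigma^{k,l})\ge\sum_{i=k}^lR_i(\sigma)$ for all $\sigma$ and $k\le l\le h$. It is \emph{collapse-proof (CP)} if the reverse inequality always holds.
\end{definition}

\begin{definition}[BB, SCR and $\gamma$-SEC]
A mechanism is \emph{budget balanced (BB)} if $\sum_kR_k(\sigma)\le B$ for all $\sigma$. It is \emph{strictly contribution rational (SCR)} if every $R_k(\sigma)$ is positive. It gives the winner \emph{$\gamma$-security ($\gamma$-SEC)} if $R_h(\sigma)\ge\gamma B$ for all $\sigma$.
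\end{definition}

\subsection{Equilibrium}

Agents are risk neutral and know the parameters above. The \emph{type} $A$ of an agent is the sequence of starting dates on her true chain of recruiters, ending with her own. She knows her type, so false records deceive only the planner. Apart from this she observes only whether the task is open. In particular she does not see who answers her invitations. There are no side contracts.

A \emph{plan} is therefore a list $a=(x_{t,r},z_t)$, followed until the process stops. Agents of type $A$ draw their plans independently from a distribution $\pi_A$. We write $A_0$ for the type of the seeds, and $Ar$ for the type of a recruit of $A$ with starting date $r$.

To compute payoffs, imagine that everyone follows her plan until $D$ even after a solution is found. Let $F_A(y)$ be the probability that an agent of type $A$ or one of her descendants then finds a solution by time $y$. It is zero if she starts at $D$. For a plan $a$ of a type with starting date $\tau<D$, define measures on $[0,D]$ by
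\begin{align*}
\mu_\tau(dy)&=p\,\mathbf 1_{(\tau,\tau+1]}(y)\,dy,\\
\mu_t(dy)&=z_t\mathbf 1_{(t-1,t]}(y)\,dy+\textstyle\sum_r x_{t,r}\,dF_{Ar}(y),\qquad \tau<t\le D,
\end{align*}
and let $H^a(y)=\sum_{t=\tau}^D\mu_t([0,y])$. Her own solutions, together with the first solution in the subtree of each recruit, form a Poisson process with mean function $H^a$. Hence
\[
1-F_A=\E_{a\sim\pi_A}\,e^{-H^a}.
\]
All these functions are absolutely continuous, so ties have probability zero.

Let $\beta_{Ar}$ be the belief of type $Ar$ about her recruiter's plan. Let $O_A(y)$ be the probability, as type $A$ sees it, that nobody outside her subtree finds a solution by time $y$. A Poisson family seen from one of its members consists of that member and an independent copy of the family, as in Myerson's Poisson games \cite{My}. Therefore
\begin{equation}\label{eq:O}
O_{A_0}=(1-F_{A_0})^{s-1},\qquad O_{Ar}=O_A\cdot\E_{a\sim\beta_{Ar}}\,e^{-H^a}.
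\end{equation}
The \emph{payoff} of a plan is its expected reward minus its expected cost, when the first outside solution has survival function $O_A$. Conditioning on the task being open at her start would only divide all her payoffs by $O_A(\tau)$.

\begin{definition}[Equilibrium]
A pair $(\pi,\beta)$ is an \emph{equilibrium} if the following hold for all $A$ and $r$.
\begin{enumerate}
\item Both $\pi_A$ and $\beta_{Ar}$ are supported on best responses of $A$.
\item Bayes' rule holds where it applies: $\beta_{Ar}(da)$ is proportional to $\bigl(\sum_tx_{t,r}\bigr)\pi_A(da)$ whenever the latter measure is nonzero.
\end{enumerate}
The equilibrium is \emph{pure} if, for each $A$, the measure $\pi_A$ and all the $\beta_{Ar}$ are the same point mass.
\end{definition}

Equilibria are symmetric by definition. Every budget balanced mechanism has one, possibly mixed. The proof is in Appendix A.

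\subsection{The Benchmark}

\begin{definition}[Feasible Time and Cost]
A \emph{command policy} starts from the same $s$ seeds, observes everything, and dictates all efforts. It may randomize, has no deadline, and may give up. The pair $(T_0,K_0)$ is \emph{feasible} if some command policy executes the task with probability at least $1/2$, using at most $T_0$ rounds in expectation and a total effort cost of at most $K_0$ in expectation.
\end{definition}

This benchmark is at least as strong as any mechanism. An agent can always stay idle, so in equilibrium the expected cost of effort is at most the expected payment. If a mechanism with deadline $D^*$ and budget $B^*$ succeeds with probability $1/2$ in some equilibrium, then $(D^*,B^*)$ is feasible.

\section{A Possibility Result}

It is familiar from sharing problems that resistance to both splitting and merging forces additivity \cite{Moulin}. For records this takes the following form.

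\begin{theorem}[Characterization]\label{thm:char}
A mechanism is DSP and CP iff there is a function $P(\tau,T)$ such that
\[
R_k(\sigma)=P(\tau_k,T)-P(\tau_{k+1},T)\quad(k<h),\qquad R_h(\sigma)=P(\tau_h,T).
\]
\end{theorem}

\begin{prf}
($\Leftarrow$) The rewards of consecutive members telescope, so both inequalities are equalities.

($\Rightarrow$) Together, DSP and CP say that merging a block preserves its total reward. Merging the whole chain shows that the total payment depends only on $T$. Call it $P(0,T)$. For $\tau>0$, let $P(\tau,T)$ be the second reward in the record $(0,\tau;T)$.

Given $\sigma$ and $k\ge2$, merge members $k,\dots,h$, and then members $1,\dots,k-1$. Each step preserves the total payment and the total of the merged block, and hence the total of the other block. So $\sum_{i\ge k}R_i(\sigma)=P(\tau_k,T)$, and the formulas follow by subtraction.
\end{prf}

\begin{definition}[\texttt{CLOCK}]
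Let $w=4B/(5D)$. The mechanism \emph{\texttt{CLOCK}} pays $w(\tau_{k+1}-\tau_k)$ to the $k$th member for $k<h$, and pays $B-w\tau_h$ to the winner.
\end{definition}

\begin{corollary}
\emph{\texttt{CLOCK}} satisfies DSP, CP, SCR, BB and $\frac15$-SEC.
\end{corollary}

\begin{prf}
Take $P(\tau,T)=B-w\tau$. The rewards add up to $B$, each recruiter gets at least $w$, and the winner gets at least $B-wD=B/5$.
\end{prf}

\noindent\textbf{Discussion:}
\begin{itemize}
\item Neither attack changes the payment of anyone outside the manipulated block. The winner also gains nothing by withholding a solution. For these reasons the plans need not include such actions.
\item The clock creates a new temptation, since a recruiter earns more when her recruit starts later. The plans do include this. The work of the next two sections is to show that it causes only limited delay.
\end{itemize}

\section{Best Responses under the Clock}

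In this section and the next the mechanism is \texttt{CLOCK}. For real $m>0$, define
\[
L(m)=\inf_{0<x\le\bar x}\frac{1+m\,c(x)/w}{x},\qquad
\Lambda(m)=\inf_{0<z\le\bar z}\frac{1+m\,b(z)/w}{mz},
\]
with $\Lambda=\infty$ if $\bar z=0$. To interpret them, count an expense of $w$ as one round. Then a commanded crowd of size $m$ spends $L(m)$ per unit of logarithmic growth, and $\Lambda(m)$ per unit of search. Note that $L\ge1$, that $L$ is nondecreasing, and that $L(m)/m$ and $\Lambda(m)$ are nonincreasing.

Fix an equilibrium, a type $A$ with starting date $\tau<D$, and a plan $a$. Let $Q=O_Ae^{-H^a}$ be the probability, as she sees it, that the task is open. Her probability of being on the winning chain, under $a$ and under $\pi_A$, is
\[
v^a=\int Q\,dH^a,\qquad v_A=\E_{a\sim\pi_A}v^a=\int O_A\,dF_A .
\]
Since $v^a\ge O_A(D)(1-e^{-H^a(D)})$, we have
\begin{equation}\label{eq:Q}
Q(D)\ge O_A(D)-v^a.
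\end{equation}

Let $g_t$ be the measure $\mu_t$ weighted by her rewards. That is, the part due to her own solutions is multiplied by $B-w\tau$, and the part due to recruits with date $r$ by $w(r-\tau)$. Then $w\mu_t\le g_t\le B\mu_t$. Her expected profit after time $y$ is
\[
\Pi(y)=\sum_{t=\tau}^D\int_y^DQ\,dg_t-\sum_{t>\tau,\ t-1\ge y}Q(t-1)\bigl(c(x_t)+b(z_t)\bigr).
\]
Her payoff is $\Pi(0)$, and
\begin{equation}\label{eq:Pi}
\Pi(y)\le B\int_y^DQ\,dH^a\le Bv^a.
\end{equation}

An additional solution at time $y$ earns a reward and cancels $\Pi(y)$. Formally, differentiate $\Pi(0)$ with respect to $x_{t,r}$ and $z_t$, holding the values of $c$ and $b$ fixed. By Fubini's theorem the derivatives are
\[
Y(r)=\int\bigl(w(r-\tau)Q-\Pi\bigr)\,dF_{Ar},\qquad
Z(t)=\int_{t-1}^t\bigl((B-w\tau)Q-\Pi\bigr)\,dy .
\]
It is important that $Y(r)$ does not depend on the round $t$ in which the effort is made.

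If $a$ is a best response, then in every round $t>\tau$,
\begin{align}
(x_{t,r})_r\ &\text{ maximizes }\ \textstyle\sum_{r\ge t}x_rY(r)-Q(t-1)\,c\bigl(\sum_rx_r\bigr),\label{eq:focx}\\
z_t\ &\text{ maximizes }\ zZ(t)-Q(t-1)\,b(z).\label{eq:focz}
\end{align}
Indeed, suppose another action improves one of these expressions by $\Delta>0$. As the costs are convex, moving a fraction $\theta$ towards it raises the payoff by at least $\theta\Delta-o(\theta)$.

\begin{lemma}\label{lem:rent}
Let $D\ge2$. Every best response $a$ of $A$ has $\Pi\ge0$ and $v^a\le2D\sqrt{v_A}$.
\end{lemma}

\begin{prf}
Let $\nu_t$ be the measure $Q\,d\mu_t$, with total mass $|\nu_t|\le1$. Put $U_\tau=\int Q\,dg_\tau$, and for $t>\tau$ put
\[
U_t=\int Q\,dg_t-Q(t-1)\bigl(c(x_t)+b(z_t)\bigr).
\]
We claim that $U_t\ge w|\nu_t|^2/2$. This is clear for $t=\tau$. For $t>\tau$ we use backward induction.

Let $y>t-1$. A round whose cost appears in $\Pi(y)$ is later than $t$, and all its revenue accrues after $y$. By induction its net contribution to $\Pi(y)$ is nonnegative. The other rounds contribute only revenue. Hence $\Pi(y)\ge w\,\nu_t((y,D])$. Comparing with zero effort in \eqref{eq:focx} and \eqref{eq:focz} gives
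\[
U_t\ge\int\Pi\,d\mu_t\ge w\int\nu_t((y,D])\,\nu_t(dy)=\frac w2|\nu_t|^2,
\]
because $\mu_t\ge\nu_t$, and both measures are atomless and carried by $(t-1,D]$. This proves the claim, and the same decomposition gives $\Pi\ge0$.

By the Cauchy--Schwarz inequality, $\Pi(0)=\sum_tU_t\ge w(v^a)^2/(2(D+1))$. All best responses have the same payoff, so averaging \eqref{eq:Pi} over $\pi_A$ gives $\Pi(0)\le Bv_A$. Thus $(v^a)^2\le\frac52D(D+1)v_A\le4D^2v_A$.
\end{prf}

The next lemma is the key step. It says that an agent who is unlikely to be on the winning chain has no valuable recruit at any date. A later date lets her earn the same amount from weaker recruits, but it gives her proportionally more rounds in which to collect them, and the two effects cancel.

\begin{lemma}\label{lem:effort}
Let $a$ be a best response and $m>0$.
\begin{enumerate}
\item[(i)] If $v^a\le1/m$, then $Y(r)\le wL(m)/m$ for every $r$.
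\item[(ii)] If $Z(t)\ge Z>0$ for all $t>\tau$, then
$\displaystyle\Lambda(m)\ge\min\Bigl\{\frac Zw,\ \frac{(D-\tau)Z}{Bm\,v^a}\Bigr\}$, where $1/0=\infty$.
\end{enumerate}
\end{lemma}

\begin{prf}
(i) Suppose that $Y^*=\max_rY(r)>wL(m)/m$, and let $r^*$ be the last date attaining the maximum. By the definition of $L$, some $x\le\bar x$ has $xY^*-c(x)>w/m$.

The date $r^*$ is available in each round $t$ with $\tau<t\le r^*$. In such a round the maximum in \eqref{eq:focx} exceeds $w/m$. Moreover all effort goes to dates attaining $Y^*$, and these are at most $r^*$. Since $\Pi\ge0$,
\[
\frac wm<\sum_rx_{t,r}Y(r)\le w(r^*-\tau)\sum_rx_{t,r}\int Q\,dF_{Ar}.
\]
So each of these $r^*-\tau$ rounds contributes more than $1/(m(r^*-\tau))$ to $v^a$. Hence $v^a>1/m$, a contradiction.

(ii) Suppose $\Lambda(m)<\lambda<Z/w$. Some $z\le\bar z$ has $w\lambda z-b(z)\ge w/m$. Multiplying by $Z/(w\lambda)>1$ gives $zZ-b(z)\ge Z/(m\lambda)$. By \eqref{eq:focz} and $\Pi\ge0$, every round $t>\tau$ satisfies
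\[
\frac{Z}{m\lambda}\le z_tZ(t)\le Bz_t\int_{t-1}^tQ\,dy.
\]
Summing over $t$ gives $(D-\tau)Z/(m\lambda)\le Bv^a$. Now let $\lambda$ decrease to $\Lambda(m)$.
\end{prf}

\section{Time Critical and Cost Critical Tasks}

We first show that the same two functions limit the dictator. For $m\ge s$, let
\[
\Phi(m)=\int_s^m\frac{L(y)}y\,dy .
\]

\begin{lemma}\label{lem:bench}
Let $(T_0,K_0)$ be feasible and put $\Theta=T_0+K_0/w$. If $m>s$ and $pm\le1/4$, then
\[
\frac\Theta{\Phi(m)}+\frac\Theta{\Lambda(m)}\ge\frac14 .
\]
\end{lemma}

\begin{prf}
Consider a round of the command policy. Let $M$ be the number of people recruited before it, including the seeds, and let $K$ be its total cost. Apply the definitions of $L(M)$ and $\Lambda(M)$ to each agent's efforts and add. This gives
\[
\text{total recruiting}\le\frac{M(1+K/w)}{L(M)},\qquad
\text{total search}\le\frac{1+K/w}{\Lambda(M)}.
\]
The expected sum of $1+K/w$ over all rounds is at most $\Theta$.

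The function $\Phi$ is concave, with $\Phi'(M)=L(M)/M$ and $\Phi(s)=0$. So the expected increase of $\Phi(M)$ in a round is at most $1+K/w$. By Markov's inequality, $M$ ever exceeds $m$ with probability at most $\Theta/\Phi(m)$.

The probability of a solution in a round with $M\le m$ is at most the expected sum of the solution rates in such rounds. At most $m$ agents have their first round among them, so this sum is at most $pm+\Theta/\Lambda(m)$. Altogether, $\frac12\le pm+\Theta/\Lambda(m)+\Theta/\Phi(m)$.
\end{prf}

\subsection{Guarantee for \texttt{CLOCK}}

\begin{theorem}[Main Result]\label{thm:main}
In the model of Section~\ref{sec:model}, let $(T_0,K_0)$ be any feasible pair. Let $\eta$ be the probability that the task is not executed by the deadline in an equilibrium of \emph{\texttt{CLOCK}}. Then
\[
\eta\le\max\Bigl\{2000\Bigl(\frac{T_0}D+\frac{K_0}B\Bigr),\ \frac{40D}{\sqrt s}\Bigr\}.
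\]
If the equilibrium is pure, the second term can be omitted.
\end{theorem}

The proof follows one chain of types, which need not occur in equilibrium. By Lemma~\ref{lem:effort}, if a member of the chain wins with probability at most $1/m$, then a recruit who starts about $L(m)$ rounds later wins with probability at most $1/(2m)$. Near the deadline we reach a type who is very unlikely to win. This shows that the task requires a large crowd, and the time consumed along the chain shows that the dictator cannot assemble one quickly and cheaply.

\medskip
\begin{prf}
Suppose that $\eta>2000(T_0/D+K_0/B)$ and, if the equilibrium is not pure, that $\eta>40D/\sqrt s$. Since $T_0\ge1/2$, we have $D>1000$. Since $wD=4B/5$, we have $\Theta<\eta D/1600$. We will find $m>s$ such that
\begin{equation}\label{eq:goal}
pm\le\frac14,\qquad\Phi(m)\ge\frac{\eta D}{325},\qquad\Lambda(m)\ge\frac{\eta D}{30}.
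\end{equation}
Lemma~\ref{lem:bench} then gives $1/4\le355/1600$, a contradiction.

\smallskip\noindent\emph{Step 1: the seeds.}
We have $O_{A_0}(D)\ge\eta$ and $v_{A_0}=(1-\eta)/s$. Choose $a$ in the support of $\pi_{A_0}$ with $v^a\le1/s$. For this plan we claim that
\begin{equation}\label{eq:seed}
\Pi\le\tfrac12BQ,\qquad Q(D)\ge0.99\,\eta,\qquad Q\ge0.99\,O_{A_0r}\ \text{ for all }r.
\end{equation}
In a pure equilibrium, $Q=O_{A_0r}=e^{-sH^a}$ and $Q(D)=\eta$, and \eqref{eq:Pi} gives $\Pi\le BQ/s$. Otherwise $1/s\le\eta/100$, so \eqref{eq:Q} gives $e^{-H^a}\ge0.99$. Then $Q\ge0.99\,O_{A_0}\ge0.99\,O_{A_0r}$ and $\Pi\le B/s\le BQ/2$. This proves \eqref{eq:seed}.

Let $\tau_1=\lceil3D/4\rceil$ and $A_1=A_0\tau_1$. Since $w\tau_1-B/2\ge wD/8$, \eqref{eq:seed} gives $Y(\tau_1)\ge wD\,v_{A_1}/9$. By Lemma~\ref{lem:effort}(i),
\begin{equation}\label{eq:first}
v_{A_1}\le\frac{9L(s)}{sD}.
\end{equation}
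Also $Z(t)\ge0.49\,\eta B$ for all $t$, so Lemma~\ref{lem:effort}(ii) gives $\Lambda(2s)\ge\eta D/5$.

If $L(s)\ge\eta D/225$, then $\Phi(2s)\ge L(s)\ln2\ge\eta D/325$. As $ps\le1/8$, the choice $m=2s$ satisfies \eqref{eq:goal}. So assume from now on that $L(s)<\eta D/225$.

\smallskip\noindent\emph{Step 2: the chain.}
For $k\ge1$ define
\[
m_k=2^{k-1}\,\frac{25s}\eta,\qquad
\tau_{k+1}=\tau_k+\Bigl\lceil3L(m_k)+\frac{1.5D}{\eta m_k}\Bigr\rceil .
\]
Let $J\ge1$ be the last index with $\tau_J\le0.95D$, and put $A_{k+1}=A_k\tau_{k+1}$ for $k<J$. We prove by induction that
\begin{equation}\label{eq:inv}
v_{A_k}\le1/m_k\quad\text{and}\quad O_{A_k}(D)\ge0.9\,\eta\qquad(1\le k\le J).
\end{equation}

The second inequality for $k$ follows from the first for smaller indices. By \eqref{eq:O} and \eqref{eq:Q}, the difference $O_A(D)-O_{Ar}(D)$ is at most the largest $v^a$ in the support of $\beta_{Ar}$. In a pure equilibrium $O_{A_1}(D)=\eta$, and the later losses add up to at most $\sum_j1/m_j\le\eta/25$. Otherwise we start from $O_{A_0}(D)\ge\eta$, and Lemma~\ref{lem:rent} bounds the total loss by
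\[
\frac{2D}{\sqrt s}+\sum_{j\ge1}\frac{2D}{\sqrt{m_j}}\le\frac{4D}{\sqrt s}\le\frac\eta{10}.
\]

The first inequality holds for $k=1$ by \eqref{eq:first}. Suppose \eqref{eq:inv} holds for $k$, and choose a best response $a$ of $A_k$ with $v^a\le1/m_k\le\eta/50$. By \eqref{eq:Q} and \eqref{eq:Pi},
\begin{equation}\label{eq:quiet}
Q\ge\tfrac{44}{45}\,O_{A_k}\ge0.88\,\eta,\qquad
\Pi\le\frac B{m_k}\le\frac{1.5\,wD}{\eta m_k}\,Q .
\end{equation}
If $k<J$, use the definition of $\tau_{k+1}$ and the fact that $O_{A_{k+1}}\le O_{A_k}$ to obtain
\[
Y(\tau_{k+1})\ge3wL(m_k)\int Q\,dF_{A_{k+1}}\ge2wL(m_k)\,v_{A_{k+1}}.
\]
By Lemma~\ref{lem:effort}(i) the left side is at most $wL(m_k)/m_k$. Hence $v_{A_{k+1}}\le1/m_{k+1}$, which completes the induction.

\smallskip\noindent\emph{Step 3: the last member.}
We verify \eqref{eq:goal} for $m=\eta m_J/5$, which is at least $5s$. Let $a$ be the best response of $A_J$ chosen above, so that \eqref{eq:quiet} holds with $k=J$.

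Her first round alone gives $v^a\ge0.88\,\eta p$. Since $v^a\le1/m_J$, we get $pm\le1/4.4<1/4$.

Next, $Z(t)\ge\frac B5(0.88\,\eta)-B\eta/50\ge0.15\,\eta B$ for every $t>\tau_J$. We also have $D-\tau_J\ge0.05D$ and $mv^a\le\eta/5$. Lemma~\ref{lem:effort}(ii) gives
\[
\Lambda(m)\ge\min\{0.18\,\eta D,\ 0.0375D\}\ge\eta D/30 .
\]

Finally, the choice of $J$ and the bounds $L\ge1$ and $\eta m_1\ge50$ give
\[
0.95D<\tau_{J+1}\le0.75D+1+4\sum_{k=1}^JL(m_k)+0.06D .
\]
As $D>1000$, it follows that $\sum_{k\le J}L(m_k)\ge D/30$. The intervals $(\eta m_k/10,\eta m_k/5]$ for $k\le J$ are disjoint and lie in $[s,m]$. On the $k$th of them, $L(y)/y\ge L(m_k)/m_k$. Therefore
\[
\Phi(m)\ge\frac\eta{10}\sum_{k=1}^JL(m_k)\ge\frac{\eta D}{300}.
\]
This establishes \eqref{eq:goal}.
\end{prf}

\begin{corollary}\label{cor:main}
Let $(T_0,K_0)$ be feasible and $0<\delta<1$. If $D\ge4000\,T_0/\delta$ and $B\ge4000\,K_0/\delta$, then \emph{\texttt{CLOCK}} succeeds with probability at least $1-\delta$ in every pure equilibrium. If also $s\ge(40D/\delta)^2$, it does so in every equilibrium.
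\end{corollary}

\noindent\textbf{Discussion:}
\begin{itemize}
\item The theorem holds for all feasible pairs at once. A time critical planner chooses a short deadline and a large budget, and a cost critical planner does the opposite. The same rule serves both, and neither needs $c$, $b$ or $p$ to compute the payments.
\item The reason a linear clock suits every cost function is simple. A dictator who values a round at $w$ is willing to spend about $w/m$ per round on each of $m$ agents. Under \texttt{CLOCK} the winning chain earns $w$ per round, and each of $m$ comparable agents has a chance of about $1/m$ of being on it.
\item The constants have not been optimized. The term $D/\sqrt s$ arises because, under mixing, a recruit may fear that her recruiter drew an unusually aggressive plan. We do not know whether this term is necessary, or whether pure equilibria always exist.
\end{itemize}

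\section{Limits of Position-Based Mechanisms}

Following \cite{Nath}, call a position-based mechanism \emph{$\epsilon$-DSP} if
\[
(1+\epsilon)R(k,h)\ge\sum_{i=0}^jR(k+i,h+j)\qquad\text{for all }k\le h\text{ and }j\ge0 .
\]
In this section DSP is the case $\epsilon=0$, and CP is the reverse inequality with $\epsilon=0$. Consider the \emph{linear example}, in which $c(x)=x$, $\bar x=1$, $\bar z=0$ and $p=1/n$.

\begin{theorem}[Impossibility Result]\label{thm:lower}
In the linear example, take any equilibrium of a position-based mechanism that is $\epsilon$-DSP and BB. For every integer $k\ge1$, the task is executed with probability at most
\[
\frac{s(D+1)^{k-1}}n+(1+\epsilon)\Bigl(\epsilon+\frac1k\Bigr)\frac Bn .
\]
If the mechanism is DSP and CP, the probability is at most $s(D+1)/n$.
\end{theorem}

\begin{prf}
By $\epsilon$-DSP and BB, $R(j,j+1)\le R(j,j)-R(j+1,j+1)+\epsilon B$. Summing over $j\le k$ shows that $R(j,j+1)\le(\epsilon+1/k)B$ for some $j\le k$. Apply $\epsilon$-DSP to this reward. For every $h>k$,
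\begin{equation}\label{eq:deep}
\sum_{i=k}^{h-1}R(i,h)\le\sum_{i=j}^{h-1}R(i,h)\le(1+\epsilon)\Bigl(\epsilon+\frac1k\Bigr)B .
\end{equation}

An agent can be the winner only in her first round, before any of her recruits start. So her expected reward as the winner does not depend on her plan. Comparing with idleness, her expected cost is at most her expected reward as a recruiter.

Beliefs are correct for all types that occur, so we may add this inequality over all agents at depth $k$ or more. Their expected total cost is then at most the right side of \eqref{eq:deep}. Since $c(x)=x$, the same quantity bounds the expected number of agents at depth greater than $k$.

Every agent has at most $D$ recruits in expectation, so the expected number of agents at depth at most $k$ is at most $s(D+1)^{k-1}$. Each agent finds a solution with probability at most $1/n$. This proves the first bound.

A nonnegative position-based mechanism that is DSP and CP has $R(i,h)=0$ for $1<i<h$ \cite[Theorem 1]{ZZZ}. The left side of \eqref{eq:deep} then vanishes for $k=2$, which gives the second bound.
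\end{prf}

\begin{corollary}\label{cor:sep}
Consider the linear example with $s=\lceil\log^3n\rceil$ and $n$ large.
\begin{enumerate}
\item[(i)] For some $D=O(\log n)$ and $B=O(n)$, \emph{\texttt{CLOCK}} succeeds with probability at least $0.99$ in every equilibrium.
\item[(ii)] Let $D\le\log^2n$ and $0\le\epsilon\le1$. If a position-based mechanism that is $\epsilon$-DSP and BB succeeds with probability at least $1/2$ in some equilibrium, then
\[
B=\Omega\bigl(n\min\{1/\epsilon,\ \log n/\log\log n\}\bigr).
\]
Such a mechanism cannot be both DSP and CP, whatever its budget.
\end{enumerate}
\end{corollary}

\begin{prf}
(i) Command everyone to recruit at full effort, without postponement, until there are at least $n$ agents. Then wait one round. This succeeds with probability at least $1-1/e$. A Poisson variable with integer mean is at least its mean with probability at least $1/2$. So the population spends at most two recruiting rounds, in expectation, in each range $[2^i,2^{i+1})$. Hence $T_0=O(\log n)$ and $K_0=O(n)$, and Corollary~\ref{cor:main} applies.

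(ii) Apply Theorem~\ref{thm:lower} with $k=\lfloor\log n/(2\log(D+1))\rfloor$. Both $s(D+1)^{k-1}/n$ and $s(D+1)/n$ tend to zero.
\end{prf}

\section{Conclusions and Future Work}

The conflict between sybil-proofness and collapse-proofness found in \cite{Nath} disappears when the planner pays for time in place of positions. For identical agents with convex effort costs, the resulting mechanism is also within constant factors of the dictator's time and cost, in pure equilibria and, given enough seeds, in mixed ones.

Three questions remain. The first is to remove the term $D/\sqrt s$ for mixed equilibria. The second is to find the best constant, and the shape of the clock that attains it. The third is to extend the guarantee to agents who differ in their costs, observe their recruits, or have only a few acquaintances. In the last case the threshold of Kleinberg and Raghavan \cite{KR} suggests that the branching factor will matter.

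\appendix
\renewcommand\thesection{Appendix \Alph{section}:}
\section{Proof that an Equilibrium Exists}

Fix a budget balanced mechanism whose rewards are measurable in $T$. There are finitely many types, and each has a compact set of plans. Give distributions over plans the weak topology.

For a type $A$ and a given chain of dates, consider the density of the event that the first solution in her subtree occurs at time $y$ and comes from that chain. These densities, and the functions $F_A$, are obtained from those of later types by integrating continuous functions of the plan against $\pi_A$. By backward induction on the starting date they are uniformly bounded and, for each $y$, continuous in $\pi$. By \eqref{eq:O} and dominated convergence, the payoff of a plan $a$ is jointly continuous in $(a,\pi,\beta)$.

For $\theta>0$, let $\beta^\theta_{Ar}(da)$ be proportional to $(\theta+\sum_tx_{t,r})\,\pi_A(da)$. This is a continuous function of $\pi$. Map $\pi$ to the set of profiles supported on best responses to $(\pi,\beta^\theta)$. This correspondence has nonempty convex values and a closed graph, on a compact convex subset of a locally convex space. By the Fan--Glicksberg theorem \cite{Gl} it has a fixed point $\pi^\theta$.

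At this fixed point, the average payoff of type $A$ under $\pi^\theta_A$, and under each $\beta^\theta_{Ar}$, equals her maximum payoff. Let $\theta\to0$ along a sequence on which $(\pi^\theta,\beta^\theta)$ converges to some $(\pi,\beta)$. By continuity these equalities hold in the limit, so $\pi_A$ and $\beta_{Ar}$ are supported on best responses. Whenever $\E_{\pi_A}\sum_tx_{t,r}>0$, the formula for $\beta^\theta_{Ar}$ converges to Bayes' rule. Hence $(\pi,\beta)$ is an equilibrium. \hfill$\Box$

\end{document}
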